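# Lower Bounds on Models for Piecewise Linear Unsplittable Flows with Commodity-Dependent Charges

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the mixed-integer models of Fortz, Gouveia and Joyce-Moniz for convex piecewise linear unsplittable flows can be reduced. We consider all mixed-integer linear models that, like theirs, remain exact when nonnegative commodity-dependent arc charges are added to the objective. For any number $|K|\ge2$ of commodities, we construct instances with $|A|$ arcs, bounded degrees and demands of $O(|K|)$ bits, on which a model with $p$ integer variables and $\sigma$ inequalities must satisfy $p+\log_2(\sigma+1)=\Omega(|K||A|)$. This is tight up to the constant factor. On chains of pairs of parallel arcs, a linear program of size $|A|2^{|K|}$ is exact, yet for suitable demands, size $2^{o(|K|)}$ still forces $\Omega(|K||A|)$ integer variables. Finally, we consider splittable flows, with models that are exact for all continuous nondecreasing costs on $|S|\ge4$ given segments per arc. There the worst-case bound is $\Theta(|A|\log|S|)$. The proofs build on a nonnegative rank bound of Pelleriti and Pokutta.

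*Keywords:* Networks, Unsplittable flows, Integer programming, Extended formulations, Lower bounds

## 1. Introduction

In this paper, we ask how small a model of the convex piecewise linear unsplittable multicommodity flow (PUMF) problem can be. Fortz, Gouveia and Joyce-Moniz [1] proved that some of the integrality conditions in their models are superfluous. The variables that select a segment of the cost function may be continuous [1, Theorem 3], and with one commodity their strong model needs no integer variables [1, Theorem 5]. With more commodities, even their smallest models keep a binary variable for every commodity and arc. We determine, up to a constant factor, how much further this reduction can go in the worst case.

An instance consists of a directed graph $G=(V,A)$, possibly with parallel arcs, and a set $K$ of commodities. Commodity $k$ has origin $o_k$, destination $d_k$ and demand $\rho_k$. A *routing* gives each commodity one simple path, and we put $x_a^k=1$ if the path of $k$ uses arc $a$, and $x_a^k=0$ otherwise. Its cost is $\sum_a g_a(l_a)$, where $l_a=\sum_k\rho_kx_a^k$.

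Our PUMF instances use only costs of the form
$$g_a(l)=C_a\,g(l/C_a),\tag{1}$$
with capacities $C_a>0$. Here $g$ is any fixed convex, nondecreasing, piecewise linear function on $[0,\infty)$ with $g(0)=0$ and at least two different slopes. The Fortz–Thorup function [2], used in the experiments of [1], is an example.

We use the notion of a model from [3]. A *problem* is a set of solutions together with a family of objective functions. A *model* of it consists of:

- a polyhedron $Q$, given by $\sigma$ inequalities and any number of equations;
- a choice of $p$ variables required to be integer, which defines $Q_I\subseteq Q$;
- a point $u_R\in Q_I$ for each solution $R$;
- for each objective $\varphi$, an affine function $L_\varphi$ such that $L_\varphi(u_R)=\varphi(R)$ for all $R$, and $\min_{Q_I}L_\varphi=\min_R\varphi(R)$.

We call $\sigma$ the *size*. Coefficients may be arbitrary reals, and integer variables may be unbounded. For a PUMF instance, the solutions are the routings and the objectives are
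$$\sum_{a\in A}g_a(l_a)+\sum_{k\in K}\sum_{a\in A}w_a^kx_a^k,\qquad w\ge0.\tag{2}$$
We call the $w_a^k$ *charges*. Some variation of the objective is necessary, since otherwise a model could simply state the optimal value. Linear terms of this kind arise, for instance, when the routing is part of a larger model whose other constraints are priced out.

The basic model BM2 of [1] consists of flow conservation on binary variables $x_a^k$ and one lower bound on the cost of each arc per segment. It is a model in the above sense, because deleting cycles from a flow does not increase (2). It has $p=|K||A|$ and polynomial size. At the other extreme, a linear program with one variable per routing has $p=0$ and $\sigma\le2^{|K||A|}$. Our main result, Theorem 10, gives instances with $|K|\ge2$ and demands of $O(|K|)$ bits on which every model satisfies
$$p+\log_2(\sigma+1)=\Omega(|K||A|).$$

Lower bounds on the number of integer variables in such models began with Hildebrand, Weismantel and Zenklusen [4]. Cevallos, Weltge and Zenklusen [5] derived them from lower bounds for approximate linear programs, losing a logarithmic factor. Schade, Sinha and Weltge [3] proved that polynomial-size models of knapsack and stable set need $\Omega(n/\log^2n)$ integer variables. Recently, Pelleriti and Pokutta [6] proved that linear programs for these two problems need size $2^{\Omega(n)}$.

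The classical reductions to flows [7, 8] spend a commodity or an arc on each variable. Applied to these results, they give at best an exponent of order $|K|+|A|$. To reach the product, we encode the dual of a product code: the network enforces conditions on the rows of a matrix, and the digits of the demands enforce conditions on its columns. We know of no earlier bound of order $|K||A|$ for this notion of model.

Section 2 proves a lower bound for any problem that contains these codes. Section 3 applies it to the PUMF problem, and Section 4 to splittable flows with non-convex costs. Section 5 discusses the limits of the results.

## 2. Model complexity

We first construct the codes. By Gallager [9], for all large multiples $n$ of 6 there is an $(n/2)\times n$ binary matrix, with three ones per column and six per row, whose kernel over $\mathbb F_2$ has minimum weight $\Omega(n)$. For other large $n$, append at most five columns, each with its own new row of weight one. For small $n$, including $n=1$, take the matrix with no rows.

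Thus there is a constant $\alpha>0$ and, for every $n\ge1$, a matrix $H_n$ with $n$ columns such that:

- each column has at most three ones, and each row has between one and six;
- the kernel has dimension at least $\alpha n$ and minimum weight at least $\alpha n$.

Let $D_n\subseteq\mathbb F_2^n$ be the row space of $H_n$, and define
$$\mathcal C(n_1,n_2)=\{X+Y\in\mathbb F_2^{n_1\times n_2}:\text{ the columns of }X\text{ lie in }D_{n_1},\text{ the rows of }Y\text{ lie in }D_{n_2}\}.$$
Note that $\mathcal C(n,1)$ and $\mathcal C(1,n)$ are copies of $D_n$. We write $\mathcal C=\mathcal C(n_1,n_2)$ and $N=n_1n_2$, and also regard $\mathcal C$ as a subset of $\{0,1\}^N$.

A set of binary strings is *$t$-wise uniform* if a uniformly chosen member is uniformly distributed on any $t$ coordinates. We denote Hamming distance by $d_H$. The nonnegative rank $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices with sum $M$. We use the following result.

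**Theorem 1** (Pelleriti and Pokutta [6, Examples 1.1–1.2 and Corollary 3.6]). *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $t\ge1$ and $0<\eta\le1$. Let $U,U'\subseteq\{0,1\}^N$ be $2t$-wise uniform, with $d_H(v',v)\ge\eta N$ for all $v'\in U'$ and $v\in U$. Then the matrix $M_{v'v}=d_H(v',v)/N-\eta$ satisfies*
$$\kappa_2\operatorname{rank}_+M\ge\eta\exp(\kappa_1t\eta^{3/2}).$$

**Lemma 2.** *Every coset of $\mathcal C$ is $t$-wise uniform for all $t<\alpha^2N$. Moreover, for an absolute constant $\eta>0$, some string $v_0$ has distance at least $2\eta N$ from $\mathcal C$.*

*Proof.* A matrix is orthogonal to $\mathcal C$ exactly when its columns lie in $\ker H_{n_1}$ and its rows lie in $\ker H_{n_2}$. These matrices form the product code [10] of the two kernels. A nonzero one has at least $\alpha n_1$ nonzero rows, each of weight at least $\alpha n_2$. Hence the projection of $\mathcal C$ on fewer than $\alpha^2N$ coordinates is surjective, which proves the first claim.

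The product code has dimension at least $\alpha^2N$, so $|\mathcal C|\le2^{(1-\alpha^2)N}$. Choose $\eta\le1/4$ so that the binary entropy of $2\eta$ is less than $\alpha^2$. Then the balls of radius $2\eta N$ around the words of $\mathcal C$ cannot cover $\{0,1\}^N$. $\square$

Fix $q=\lceil1/\eta\rceil$. A word is *near* a set if it differs from some point of that set by at most $1/q$ in every coordinate. The next lemma shows that a small linear program inside $\operatorname{conv}\mathcal C$ is near few words. It uses the factorization argument of Yannakakis [11].

**Lemma 3.** *There are absolute constants $\kappa>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $Q$ be a polyhedron with $\sigma$ inequalities, and let $\pi$ be an affine map with $\pi(Q)\subseteq\operatorname{conv}\mathcal C$. Then at most $(\sigma+1)2^{-\kappa N}|\mathcal C|$ words of $\mathcal C$ are near $\pi(Q)$.*

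*Proof.* Let $F$ be the set of these words, and assume it is nonempty. Let $M$ be the matrix of Theorem 1 for $U=\mathcal C$ and $U'=v_0+\mathcal C$.

For $v'\in U'$, the affine function
$$\Delta_{v'}(v)=\frac1N\sum_i\bigl(v'_i+(1-2v'_i)v_i\bigr)$$
equals $d_H(v',v)/N$ at binary points. It is therefore at least $2\eta$ on $\operatorname{conv}\mathcal C$. Consequently, $\Delta_{v'}(\pi(u)+e)-\eta\ge0$ for all $(u,e)\in Q\times[-1/q,1/q]^N$.

By Farkas' lemma, on this polyhedron the left-hand side is a nonnegative combination of the $\sigma+2N$ slacks and the constant 1. Each $v\in F$ can be written as $\pi(u)+e$. Evaluating at these points shows that the columns of $M$ indexed by $F$ have nonnegative rank at most $\sigma+2N+1$.

Adding a word of $\mathcal C$ to both indices leaves $M$ unchanged, so the same bound holds for every translate of $F$ within $\mathcal C$. Take $\lceil N|\mathcal C|/|F|\rceil$ independent random translates. A given word is missed with probability at most $e^{-N}<1/|\mathcal C|$, so some choice covers $\mathcal C$. Hence
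$$\operatorname{rank}_+M\le(\sigma+1)(2N+1)(N+1)\,|\mathcal C|/|F|.$$

By Lemma 2, Theorem 1 applies with $t=\lfloor\alpha^2N/3\rfloor$. For a small enough $\kappa>0$ and all large $N$, it gives $\operatorname{rank}_+M\ge(2N+1)(N+1)2^{\kappa N}$. $\square$

We next show that some fixed value of the integer variables comes close to a $2^{-O(p)}$ fraction of the solutions. This is immediate for binary variables. For unbounded ones we need two geometric lemmas. The first is a parity argument in the spirit of Doignon [12]; compare the integer centerpoints of Basu and Oertel [13].

**Lemma 4.** *For any $z_1,\dots,z_n\in\mathbb Z^p$, not necessarily distinct, there are weights $\omega_j\in[0,1]$ with sum at least $2^{-p}n$ for which the weighted mean of the $z_j$ is an integer point.*

*Proof.* Let $T$ be the set of integer points in $\operatorname{conv}\{z_1,\dots,z_n\}$. Consider the arrays $\omega_{jt}\ge0$ satisfying
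$$\sum_{t\in T}\omega_{jt}=1\quad\text{for all }j,\qquad\sum_j\omega_{jt}(z_j-t)=0\quad\text{for all }t\in T.$$
They form a nonempty polytope, since $j$ can be assigned entirely to $t=z_j$. Put $m_t=\sum_j\omega_{jt}$, and choose an array minimizing $\sum_tm_t\|t\|_2^2$.

Suppose that distinct $t,t'$ are congruent modulo 2 and $m_t,m_{t'}>0$. For small $\varepsilon>0$, move the fractions $\varepsilon/m_t$ and $\varepsilon/m_{t'}$ of these two columns to column $(t+t')/2$. This preserves the constraints and strictly decreases the objective, a contradiction. So at most $2^p$ columns are nonzero, and the heaviest one gives the weights. $\square$

The second lemma adapts the Milman–Pajor inequality [14] on the intersection of a convex body with its reflection. The use of the entropy of a midpoint follows [15].

**Lemma 5.** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^p$ with mean 0. Let $P$ be the convex hull of its support, let $B=P\cap(-P)$, and let $0<\delta<1$. Then, for some $y$,*
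$$\mu\{z:y-(1-\delta)z\in\delta B\}\ge(\delta/2)^p.$$

*Proof.* By passing to the span of the support, we may assume that 0 is interior to $P$; dimension zero is trivial. Then $\int_Pe^{-\theta\cdot z}dz$ tends to infinity with $\|\theta\|$, so it has a minimum $I$ at some $\theta$. The gradient vanishes there, so the density $f(z)=e^{-\theta\cdot z}/I$ on $P$ has mean 0. Since relative entropy is nonnegative, every bounded density $h$ on $P$ with mean 0 satisfies
$$\int h\ln h\ \ge\ \int h\ln f\ =\ -\ln I.\tag{3}$$

First take the density of the midpoint of two independent samples from $f$:
$$h(y)=2^p\int f(y+z)f(y-z)\,dz.$$
It is log-concave by Prékopa's theorem [16] and has mean 0. Jensen's inequality and (3) give $\ln h(0)\ge\int h\ln h\ge-\ln I$. As $h(0)=2^p\operatorname{vol}(B)/I^2$, we obtain $\operatorname{vol}(B)\ge2^{-p}I$.

Now take the density of $(1-\delta)z+\delta z'$, where $z$ has law $\mu$ and $z'$ is independent and uniform on $B$:
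$$h(y)=\frac{\mu\{z:y-(1-\delta)z\in\delta B\}}{\delta^p\operatorname{vol}(B)}.$$
This density is supported on $P$ and has mean 0. By (3), $h(y)\ge1/I$ for some $y$, and the claim follows. $\square$

We combine the two lemmas within a residue class. Residue classes and reflected bodies are also used, for a different purpose, in [17].

**Lemma 6.** *For any $z_1,\dots,z_n\in\mathbb Z^p$ there is $z^*\in\mathbb Z^p$ such that*
$$z^*\in\Bigl(1-\frac1q\Bigr)z_j+\frac1q\operatorname{conv}\{z_1,\dots,z_n\}$$
*for at least $(8q^2)^{-p}n$ indices $j$.*

*Proof.* Some residue class modulo $q$ contains $z_j$ for at least $q^{-p}n$ indices. This class is an affine copy of $\mathbb Z^p$. Lemma 4 gives weights on these indices, each at most 1 and with sum at least $(2q)^{-p}n$, whose weighted mean lies in the same class. Translate that mean to the origin, so that the class becomes $q\mathbb Z^p$.

Apply Lemma 5 to the normalized weights with $\delta=1/(2q-1)$. It gives a set $J$ of indices carrying at least a $(4q)^{-p}$ share of the weight, so $|J|\ge(8q^2)^{-p}n$. For $i,j\in J$ we have $(1-\delta)(z_i-z_j)\in2\delta B$, that is, $(q-1)(z_i-z_j)\in B$.

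Fix $i\in J$ and put $z^*=(1-1/q)z_i$, which is an integer point. For every $j\in J$,
$$z^*=\Bigl(1-\frac1q\Bigr)z_j+\frac1q\,(q-1)(z_i-z_j),$$
and $B\subseteq\operatorname{conv}\{z_1,\dots,z_n\}$. $\square$

We say that a problem *contains* a set $U$ of binary strings if there are a set $\mathcal R_0$ of solutions and a map $W$ from $\mathcal R_0$ onto $U$ with the following property. For every real vector $\theta$, some objective attains its overall minimum in $\mathcal R_0$ and equals $\beta+\varepsilon\,\theta\cdot W(R)$ on $\mathcal R_0$, for some $\beta$ and some $\varepsilon>0$. Let $\mathcal C^r$ be the $r$-fold Cartesian product of $\mathcal C$, and put $\lambda=\log_2(8q^2)$.

**Theorem 7.** *If a problem contains $\mathcal C^r$, with $r\ge1$ and $N\ge N_0$, then each of its models satisfies*
$$\frac{\lambda p}{r}+\log_2(\sigma+1)\ge\kappa N.$$

*Proof.* Intersect $Q$ with the affine hull of the points $u_R$, $R\in\mathcal R_0$. This adds only equations. Taking each unit vector as $\theta$, the functions $(L_\varphi-\beta)/\varepsilon$ define an affine map $\pi$ with $\pi(u_R)=W(R)$ for $R\in\mathcal R_0$.

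For any $\theta$ and its objective $\varphi$, the functions $L_\varphi$ and $\beta+\varepsilon\,\theta\cdot\pi$ agree at these points, and hence on $Q$. Exactness of the model gives $\theta\cdot\pi(u)\ge\min_{v\in\mathcal C^r}\theta\cdot v$ for all $u\in Q_I$. Thus $\pi(Q_I)\subseteq(\operatorname{conv}\mathcal C)^r$.

For each $v\in\mathcal C^r$, choose $u_v\in Q_I$ with $\pi(u_v)=v$. Apply Lemma 6 to the vectors of integer variables of these points. Let $Q^*\subseteq Q_I$ be the polyhedron obtained by fixing the integer variables to $z^*$.

For at least an $(8q^2)^{-p}$ fraction of the words $v$, the polyhedron $Q^*$ contains a point $(1-1/q)u_v+u'/q$, where $u'$ is a convex combination of the chosen points. Since $\pi(u')\in[0,1]^{rN}$, these words are near $\pi(Q^*)$. Applying Lemma 3 to each of the $r$ blocks of $\pi$ gives
$$(8q^2)^{-p}\le\bigl((\sigma+1)2^{-\kappa N}\bigr)^r.$$
Taking logarithms completes the proof. $\square$

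## 3. Convex case

In this section, we construct PUMF instances that contain the codes. We first show that one breakpoint is enough to impose an exact load.

Give each commodity an acyclic set of *allowed* arcs, and give some arcs a *target* $\tau_a>0$. A routing is *balanced* if every commodity uses only allowed arcs and every target is met exactly.

**Lemma 8.** *Suppose a balanced routing exists. For suitable capacities in (1), the instance contains every coordinate projection of the set of vectors $x$ of balanced routings.*

*Proof.* Let $c^1<c^2$ be the first two slopes of $g$, and fix $c$ strictly between them. Choose $C_a$ so that the first segment of $g_a$ ends at $\tau_a$ if $a$ has a target, and at the total demand otherwise.

On an arc with a target, $g_a(l)\ge g_a(\tau_a)+c(l-\tau_a)$, with equality only at $l=\tau_a$. On the other arcs, the cost is linear at all attainable loads. So there is an affine function $\ell(x)$ that is at most the routing cost, with equality exactly when all targets are met.

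Given $\theta\in\mathbb R^{K\times A}$, consider
$$\sum_ag_a(l_a)-\ell(x)+\varepsilon\,\theta\cdot x.$$
On balanced routings this equals $\varepsilon\,\theta\cdot x$. There are finitely many routings, so for small $\varepsilon>0$ its minimum over those using only allowed arcs is attained at a balanced one.

It remains to bring this function into the form (2). For each commodity $k$, number the nodes so that the numbers $\psi_k$ increase along its allowed arcs. Add a common large multiple of $\psi_k(j)-\psi_k(i)$ to the coefficient of each allowed arc $(i,j)$. These coefficients become nonnegative, and the function changes by a constant on routings that use only allowed arcs. Finally, drop the constant term and give the remaining arcs a charge larger than the value of some balanced routing.

Taking $\theta$ to be zero outside the chosen coordinates proves the claim for projections. $\square$

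Next, we express the codes by equations of the form $\sum_{h\in E}\xi_h=1$ on binary variables. We identify an equation with its set $E$ of variables. To require that bits $\xi_1,\dots,\xi_t$, with $t\le5$, have even sum, introduce a variable $\xi_\beta$ for each even string $\beta\in\{0,1\}^t$ and impose
$$\sum_\beta\xi_\beta=1,\qquad\xi_i+\sum_{\beta:\beta_i=0}\xi_\beta=1\quad(i=1,\dots,t).$$

With one auxiliary bit per row of $H_n$, membership in $D_n$ amounts to $n$ parity conditions on at most four bits each. We thus obtain two systems with $O(n)$ variables and equations:

- $\Sigma_n$, whose solutions project onto $\{y:y\in D_n\}$;
- $\Sigma'_n$, whose solutions project onto $\{(y,v):y+v\in D_n\}$.

Each equation has at most 16 variables, and each variable occurs in between one and six equations. Each distinguished variable $y_i$ or $v_i$ occurs in exactly one equation, which contains no other distinguished variable.

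As in Karp's reduction [7], either system can be aggregated into one equation. Number its equations $E_0,E_1,\dots$ and put
$$\rho_h=\sum_{t:\,h\in E_t}17^t,\qquad\tau=\sum_t17^t.\tag{4}$$
No carries occur in base 17. Hence a binary vector solves the system if and only if $\sum_h\rho_h\xi_h=\tau$.

We begin with the *chain* of length $r$. It has nodes $0,\dots,r$ and two parallel arcs from each node to the next. All commodities go from $0$ to $r$.

**Theorem 9.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n_K$ and all $r\ge1$. Some instance on the chain of length $r$, with at most $n_K$ commodities, integer demands of $O(n_K)$ bits and costs (1), has the property that every model for the objectives (2) with $\log_2(\sigma+1)\le\gamma n_K$ satisfies $p\ge\gamma\,r\,n_K$.*

*Proof.* Create a commodity of demand $\rho_h$ for each variable $h$ of $\Sigma_n$, where $n=\Theta(n_K)$ is chosen to give at most $n_K$ commodities. Allow all arcs, and give one arc of each pair the target $\tau$.

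A routing is balanced exactly when, on each arc with a target, the commodities using it form a solution of $\Sigma_n$. The choices at different pairs are independent. By Lemma 8, the instance contains $D_n^r=\mathcal C(n,1)^r$. If $\log_2(\sigma+1)\le\kappa n/2$, Theorem 7 gives $p\ge r\kappa n/(2\lambda)$. $\square$

The size restriction in Theorem 9 is needed. With one variable for each pair of arcs and each subset of commodities, the chain has a model with $p=0$ and $\sigma=r2^{|K|}$. In our main construction, directed cycles link the choices made on different arcs, and no such saving is possible.

**Theorem 10.** *There are absolute constants $\gamma>0$ and $n_0$ such that the following holds for all integers $n_K,n_A\ge2$ with $n_Kn_A\ge n_0$. Some PUMF instance with at most $n_K$ commodities, at most $n_A$ arcs, in- and out-degrees at most 16, integer demands of $O(n_K)$ bits and costs (1) has the property that every model for the objectives (2) satisfies*
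$$p+\log_2(\sigma+1)\ge\gamma\,n_Kn_A.$$
*For $n_K=2$, both demands can be taken equal to 1.*

*Proof.* We construct an instance containing $\mathcal C(n_1,n_2)$. The network depends only on $\Sigma_{n_2}$, and the demands depend only on $\Sigma'_{n_1}$.

*The network.* Start with pairwise node-disjoint *marked* arcs. There is an arc $e_{E,h}$ for each equation $E$ of $\Sigma_{n_2}$ and each $h\in E$. There are also arcs $a_1,\dots,a_{n_2}$.

A *branch* is a path through a given list of marked arcs, completed by new connecting arcs. If the list is empty, the branch is one new arc. A *switch* consists of branches between the same two new nodes. A *lane* is a sequence of switches, each starting where the previous one ends. Following the two-commodity construction of Even, Itai and Shamir [8], we let different lanes share marked arcs.

- Lane 1 has a switch for each variable $h$ of $\Sigma_{n_2}$. Its branch 0 passes through all arcs $e_{E,h}$ with $h\in E$. Its branch 1 passes through $a_j$ if $h$ is the $j$-th distinguished variable, and through no marked arc otherwise.
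- Lane 2 has a switch for each equation $E$ of $\Sigma_{n_2}$. For each $h\in E$, this switch has a branch through $e_{E,h}$.
- Lane 3 has a switch for each $j\le n_2$. One branch passes through $a_j$, and the other through no marked arc.

No marked arc occurs twice in a lane. Each lane is therefore acyclic, and its paths from start to end correspond to the choices of one branch per switch. The network has $O(n_2)$ arcs, and its in- and out-degrees are at most 16.

*The commodities.* Take $\rho_h$ and $\tau$ from (4) for the system $\Sigma'_{n_1}$. For each $i\le n_1$, create a *selector* on lane 1 and a *checker* on lane 2, both with demand $\rho_{y_i}$. For each variable $h$ of $\Sigma'_{n_1}$ other than the $y_i$, create a commodity of demand $\rho_h$ on lane 3.

Each commodity travels from the start to the end of its lane and is allowed only the arcs of that lane. There are $O(n_1)$ commodities, with demands of $O(n_1)$ bits. Give each $e_{E,h}$ the target $\sum_i\rho_{y_i}$, and each $a_j$ the target $\tau$.

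*The row conditions.* Let $\xi^i_h\in\{0,1\}$ be the branch taken by selector $i$ at switch $h$. Let $\chi^i_{E,h}$ indicate whether checker $i$ uses $e_{E,h}$. The load of this arc is
$$\sum_i\rho_{y_i}\bigl(1-\xi^i_h+\chi^i_{E,h}\bigr).$$
The numbers $\rho_{y_i}$ are distinct powers of 17, and their coefficients lie in $\{0,1,2\}$. The target is therefore met exactly when $\chi^i_{E,h}=\xi^i_h$ for every $i$.

A checker takes exactly one branch for each $E$. So the checkers can be routed to meet all these targets if and only if every $\xi^i$ solves $\Sigma_{n_2}$. Let $Y_{ij}$ indicate whether selector $i$ uses $a_j$. The matrices $Y$ that can occur are exactly those with all rows in $D_{n_2}$.

*The column conditions.* The commodities allowed on $a_j$ are the selectors and those of lane 3. They correspond one-to-one to the variables of $\Sigma'_{n_1}$ and have the demands (4). Hence $a_j$ meets its target exactly when the commodities using it form a solution of $\Sigma'_{n_1}$.

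Let $W_{ij}$ indicate whether the commodity of variable $v_i$ uses $a_j$. The choices on lane 3 are independent for different $j$. Thus, given $Y$, the matrices $W$ that can occur are exactly those for which every column of $Y+W$ lies in $D_{n_1}$.

It follows that $W$ ranges over $\mathcal C(n_1,n_2)$ as the routing ranges over the balanced ones. By Lemma 8, the instance contains this code.

*Two commodities.* Keep only lanes 1 and 2, with one selector and one checker, each of demand 1. Give the arcs $e_{E,h}$ target 1, and give the arcs $a_j$ no target. The argument for the row conditions shows that this instance contains $D_{n_2}=\mathcal C(1,n_2)$.

*The parameters.* Choose a constant $\Gamma\ge3$ such that these constructions use at most $\Gamma n_1$ commodities and $\Gamma n_2$ arcs, and $\Sigma_n$ has at most $\Gamma n$ variables. If $n_Kn_A\ge\Gamma^2$, one of the following cases applies.

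- If $n_K,n_A\ge\Gamma$, use the full construction with $n_1=\lfloor n_K/\Gamma\rfloor$ and $n_2=\lfloor n_A/\Gamma\rfloor$.
- If $n_K<\Gamma$, use the two-commodity construction with $n_2=\lfloor n_A/\Gamma\rfloor$.
- If $n_A<\Gamma$, use the construction of Theorem 9 with $r=1$ and $n=\lfloor n_K/\Gamma\rfloor$.

In each case, the instance contains a code $\mathcal C$ of length $N\ge n_Kn_A/(4\Gamma^2)$. For $n_0$ large enough, Theorem 7 with $r=1$ gives $p+\log_2(\sigma+1)\ge\kappa N/\lambda$. $\square$

Demands of order $|K|$ bits cannot be avoided in Theorem 10. Suppose the demands are integers with sum $\bar\rho$. Route the commodities one after another, recording the current load vector. This dynamic program has at most $(\bar\rho+1)^{|A|}$ states per step and $2^{|A|}$ transitions per state. Its shortest path formulation is a model with $p=0$ and
$$\sigma\le|K|\,(2\bar\rho+2)^{|A|}.$$
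For large $|K|$, the bound of Theorem 10 therefore requires $\log\bar\rho=\Omega(|K|)$.

## 4. Non-convex case

In [1, Section 5], unsplittable flows are compared with the non-convex piecewise linear multicommodity flow (NCPMF) problem, where flows may be split. For that problem our lower bound needs no charges.

Fix the network, the demands and finite breakpoints. The solutions are the feasible flows. The objectives are $\sum_ag_a(l_a)$, where the $g_a$ range over all continuous nondecreasing functions that vanish at 0 and are linear between consecutive breakpoints.

With at most $n_S$ segments per arc, the logarithmic formulation of Vielma and Nemhauser [18] gives a polynomial-size model with $|A|\lceil\log_2n_S\rceil$ binary variables, for any number of commodities. We show that this order is necessary already for one commodity.

**Theorem 11.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $n_A$ and all $n_S\ge4$. Some single-commodity NCPMF instance, on an acyclic network with at most $n_A$ arcs and at most $n_S$ segments per arc, has the property that every model for the above objectives satisfies*
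$$p+\log_2(\sigma+1)\ge\gamma\,n_A\log_2n_S.$$

*Proof.* Put $n_2=\lfloor\log_2n_S\rfloor-1$, which is at least $\frac13\log_2n_S$. For $\xi\in\{0,1\}^{n_2}$, write $\langle\xi\rangle=\sum_j\xi_j17^{j-1}$.

The network has an origin $o$, a destination $d$, and a node for each variable $h$ and each equation $E$ of $\Sigma'_{n_1}$. Let $\deg h$ be the number of equations containing $h$. The arcs and their *admissible loads* are:

- $(o,h)$, with loads $(\deg h)\langle\xi\rangle$, where $\xi\in D_{n_2}$ if $h$ is one of the $y_i$, and $\xi$ is arbitrary otherwise;
- $(h,E)$ for $h\in E$, with all loads $\langle\xi\rangle$;
- $(E,d)$, with the single load $\langle1,\dots,1\rangle$.

The demand $\rho$ is $\langle1,\dots,1\rangle$ times the number of equations. Choose $n_1=\Theta(n_A)$ so that there are at most $n_A$ arcs. The breakpoints of an arc are $0$, $\rho$, its admissible loads, and the midpoints of consecutive admissible loads. They define at most $2^{n_2+1}\le n_S$ segments.

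Call a flow *admissible* if all its loads are. In such a flow, no carries occur when loads are added at a node $h$ or $E$. Conservation at $h$ therefore says that all its arcs encode the same string $\xi^h$. Conservation at the nodes $E$ says that $(\xi^h_j)_h$ solves $\Sigma'_{n_1}$ for each $j$. Conversely, any strings with this property and with $\xi^{y_i}\in D_{n_2}$ for all $i$ give an admissible flow. Thus the matrix $W$ with rows $\xi^{v_i}$ ranges over $\mathcal C(n_1,n_2)$.

Given $\theta\in\mathbb R^{n_1\times n_2}$, let $\psi_a(l)$ be the distance from $l$ to the admissible loads of $a$. For $a=(o,v_i)$, let $\phi_a$ be a continuous function, linear between breakpoints, with $\phi_a(\langle\xi\rangle)=\sum_j\theta_{ij}\xi_j$. On the other arcs, let $\phi_a=0$. Put
$$g_a(l)=\psi_a(l)-\psi_a(0)+\varepsilon\,\phi_a(l)+\Lambda l,$$
where $\Lambda$ is large enough to make all $g_a$ nondecreasing. Every $o$–$d$ path has three arcs, so $\sum_al_a=3\rho$. On admissible flows, the objective is therefore a constant plus $\varepsilon\,\theta\cdot W$.

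Choosing a segment on each arc divides the flow polytope into finitely many polytopes, on each of which the objective is affine. The minimum is attained at one of their vertices. This finite set does not depend on $\varepsilon$, and $\sum_a\psi_a(l_a)$ is positive at each of its non-admissible members. For small $\varepsilon>0$, the minimum is thus attained at an admissible flow.

The instance contains $\mathcal C(n_1,n_2)$, and Theorem 7 with $r=1$ completes the proof. $\square$

## 5. Summary and conclusions

We have measured a model by the sum of its number of integer variables and the logarithm of its size. For PUMF models that are exact under commodity-dependent charges, with at least two commodities, the least possible value of this sum is $\Theta(|K||A|)$ in the worst case. The relaxation of the segment variables in [1, Theorem 3] therefore already attains the smallest possible order of integer variables for a compact model of this kind. The exact linear program for one commodity in [1, Theorem 5] has no subexponential counterpart, exact under charges, for two unit commodities. For splittable flows with variable non-convex costs on at least four given segments, the corresponding worst-case value is $\Theta(|A|\log n_S)$, apart from the logarithmic term for the size of the flow constraints.

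These are worst-case statements about exact models, so they do not conflict with the small linear programming gaps observed in [1]. Our PUMF bounds use the charges in an essential way, and the product $|K||A|$ uses demands of widely different sizes. Such demands are necessary for the bound on the size. We do not know whether they are necessary for polynomial-size models to require $\Omega(|K||A|)$ integer variables.
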